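# One Number per Bundle: The Communication Complexity of Efficient Allocation among Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the communication needed to allocate $L$ indivisible items efficiently depends on the number $N\ge 2$ of agents, when utilities are quasilinear and there are no externalities. This answers two questions of Nisan and Segal. For every $N$, the minimum dimensionality of a message space that verifies efficiency is exactly $2^L-1$ for unrestricted valuations and exactly $L$ for homogeneous valuations. Thus, although supporting prices must in general be personalized, all of them can be computed from one real number per bundle and a finite label. The same count governs deterministic communication: for fixed $N$ and $L$, as the precision of valuations grows, each bit of precision costs asymptotically one bit per bundle. With submodular valuations, the dimensionality is $\Theta(2^L/\sqrt L)$ for two agents and $\Theta(2^L)$ for three or more.

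## 1 Introduction

A central attraction of the price system is that the list of prices does not lengthen as the economy grows. In a convex economy, one price per good verifies efficiency for any number of consumers, and Mount and Reiter (1974) and Hurwicz (1977) showed that the Walrasian message space is as small as possible. With indivisible items this attraction appears to be lost. Bikhchandani and Ostroy (2002) showed that supporting prices may have to depend both on the bundle and on the buyer. Blumrosen and Nisan (2010) reached a similar conclusion for ascending auctions. Each new agent seems to need a new price list.

Nisan and Segal (2002, 2006) measured this burden for two agents. To verify an efficient allocation of $L$ items, one must announce $2^L-1$ real numbers if the items are heterogeneous, and $L$ numbers if they are identical. In both cases this is the number $d$ of nonempty bundles. They left open, for each case, how the burden grows with the number $N$ of agents (2002, Sections 5.1 and 5.3), and they cited the need for personalized prices as a sign that it might grow.

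There are two easy upper bounds. Revealing all valuations but one takes $(N-1)d$ numbers, and revealing the $L$ highest values for each bundle takes $Ld$ numbers. For identical items and many agents, this leaves a gap between $L$ and $L^2$. Segal (2007) characterized the least informative price equilibria for a wide class of problems, but to our knowledge their dimensionality in these two problems has remained unknown.

We show that the dimensionality does not grow at all. For any number of agents and any supply of indivisible goods, exactly $d$ real numbers are needed. In every state one can select at most $d$ of the agents' marginal values from which a fixed rule computes everyone's personalized prices. The number of agents affects only a finite label, which names the allocation and says whose values were selected. With $2d+1$ numbers, one can also verify all the Vickrey-Clarke-Groves payments.

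The difficulty lies in ties. A strict inequality can be verified with finitely many digits, so real numbers are needed only where several allocations are efficient at once. With two agents, each efficient allocation links one value of the first agent to one value of the second, and counting the free parameters is easy. With more agents, the efficient allocations impose an overlapping system of linear equations on up to $Nd$ values. Our main lemma says that this system never leaves more than $d$ degrees of freedom. The proof encodes the agents as polynomials over a field of characteristic two. It uses the fact that distinct square-free monomials are linearly independent over the squares. Papadakis and Petrotou (2020) exploited this feature of characteristic two in their work on simplicial spheres, and Koutis (2008) used related algebras for packing problems.

The conclusion extends to communication without an omniscient auctioneer. When values are multiples of $1/R$, a deterministic protocol finds an efficient allocation with $(d+o(1))\log_2R$ bits, as $R\to\infty$ with $N$ and the supply fixed. This matches the two-agent lower bound, including the constant.

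We also settle, up to constant factors, the third class considered by Nisan and Segal, that of submodular valuations. Their lower bound, of order $2^L/\sqrt L$, turns out to be tight for two agents. A third agent raises the dimensionality to order $2^L$, and further agents change it by at most a constant factor.

Sections 2 and 3 describe the model and recall the known lower bound. Section 4 proves the matching upper bound. Section 5 applies it to the three classes of valuations and to payments. Section 6 gives the deterministic protocol.

## 2 Setup

There are $N\ge2$ agents and $G$ goods, with $b_l\ge1$ units of good $l$. Let $L=\sum_l b_l$ be the number of items. A *bundle* is an integer vector $s$ with $0\le s\le b$, and $|s|$ is the number of items in it. The number of nonempty bundles is

$$d=\prod_{l=1}^G(b_l+1)-1\ \ge\ L.$$

An *allocation* is a tuple of bundles $x=(x_1,\dots,x_N)$ with $\sum_i x_i=b$. The set of allocations is $K$. For any array $p=(p_i(s))$ indexed by agents and bundles, we write

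$$p(x)=\sum_i p_i(x_i).$$

Agent $i$ privately knows his *valuation* $v_i$, a nondecreasing function from bundles to $[0,1]$ with $v_i(0)=0$. A *state* is a profile $v$ of valuations. The maximum surplus is $W(v)=\max_{x\in K}v(x)$, and an allocation attaining it is *efficient*. In the *discrete case*, all values are multiples of $1/R$. Logarithms are binary.

## 3 The Communication Problem

### 3.1 Protocols and Their Size

In a *nondeterministic protocol*, an oracle announces a message, and each agent accepts or rejects it on the basis of his own valuation. Every message specifies an allocation. The protocol is *efficient* if in every state some message is accepted by all agents, and every such message specifies an efficient allocation. In the discrete case its cost, in bits, is the logarithm of the number of messages.

In the continuous case, we say that a protocol has *dimensionality at most $k$* if two conditions hold:

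- Each message consists of a *label*, taken from a countable set, and a point of $\mathbb R^k$.
- The state space is a countable union of closed sets, on each of which one can select an accepted message whose label is constant and whose real part is continuous in the state.

The second condition prevents several real numbers from being encoded in one.[^1]

In a *deterministic protocol*, the agents take turns sending publicly observed bits, and the cost is the largest number of bits sent in any state. Its transcripts can serve as the messages of a nondeterministic protocol, so nondeterministic lower bounds apply to it.

### 3.2 The Two-Agent Lower Bound

We recall the argument of Nisan and Segal (2002) in the form that we need. Suppose that a message of an efficient protocol is accepted in states $v$ and $v'$. It is then accepted in the two states obtained by exchanging agent 1's valuations, and its allocation is efficient in all four states. Hence

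$$W(v_1,v'_{-1})+W(v'_1,v_{-1})=W(v)+W(v').\tag{1}$$

A set of states in which every two distinct members violate (1) is a *fooling set*. Its members require distinct messages.

If a fooling set is a continuous one-to-one image of an open cube in $\mathbb R^k$, then every efficient protocol has dimensionality at least $k$. Indeed, by Baire's theorem one of the closed sets in the definition contains the image of an open ball. The real part of the message is continuous and one-to-one on this ball, and invariance of domain gives the bound.

**Lemma 1** (Nisan and Segal) *Every efficient protocol has dimensionality at least $d$. In the discrete case with $R\ge L$, it uses at least $d\log\lfloor R/L\rfloor$ bits.*

**Proof.** For a valuation $u$, let $u^*(s)=u(b)-u(b-s)$, and consider the state $(u,u^*,0,\dots,0)$. For the states given by $u$ and $u'$, equation (1) reduces to

$$\max_s\,[u(s)-u'(s)]+\max_s\,[u'(s)-u(s)]=0.$$

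Since $u(0)=u'(0)=0$, this forces $u=u'$. These states therefore form a fooling set. The set of valuations contains an open cube in $\mathbb R^d$. In the discrete case, put $k=\lfloor R/L\rfloor$. Choosing $Ru(s)\in\{(|s|-1)k+1,\dots,|s|k\}$ separately for each $s\ne0$ gives $k^d$ valuations. ■

## 4 The Basic Upper Bound

### 4.1 The Dimension of a Tie

Call $T\subset K$ a *tie set* if it is the set of all maximizers of $p(x)$ over $K$, for some real array $p$. A *bid* is a pair $(i,s)$ with $s\neq0$, and an allocation $x$ *uses* it if $x_i=s$. Let $E(T)$ be the set of bids used by allocations in $T$. With the convention $\delta_i(0)=0$, define

$$\Delta(T)=\left\{\delta\in\mathbb R^{E(T)}:\ \delta(x)\text{ is the same for all }x\in T\right\}.$$

This is the space of perturbations of the relevant values that preserve the tie.

**Lemma 2** *For any number of agents and any tie set $T$, $\dim\Delta(T)\le d$.*

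**Proof.** Let $T$ be the set of maximizers of $p$. Subtracting a constant from each $p_i$, we may assume that $p_i(0)=0$. Let $w=\max_{x\in K}p(x)$.

*The field.* Introduce an indeterminate $c_{is}$ for each bid, and put $c_{i0}=1$. Let $\mathbb F$ be the field of rational functions in these indeterminates over the two-element field $\mathbb F_2$. The space $\Delta(T)$ is the kernel of an integer matrix, and reduction modulo 2 cannot raise the rank of a matrix. It therefore suffices to show that the solution space $\Delta'$ of the same equations over $\mathbb F$ has dimension at most $d$.

Assign the real degree $p_i(s)$ to $c_{is}$. The degree of a polynomial in $\mathbb F_2[c]$ is the largest degree of its monomials, with $\deg0=-\infty$. Degrees add under multiplication. For any tuple of bundles $y=(y_1,\dots,y_N)$, put $c^y=\prod_i c_{iy_i}$. This monomial is square-free, has degree $p(y)$, and determines $y$.

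*A linear dependence.* Consider the algebra

$$A=\mathbb F[t_1,\dots,t_G]\big/\left(t_1^{b_1+1},\dots,t_G^{b_G+1}\right).$$

It has a basis of monomials $t^s$, one for each bundle. Given $\delta\in\Delta'$, extended by zero to the bids outside $E(T)$, define

$$f_i=\sum_s c_{is}t^s,\qquad F=\prod_i f_i,\qquad h_i=\sum_{s\ne0}\delta_i(s)c_{is}t^s,\qquad g_i=h_i/f_i.$$

The division is legitimate because $f_i-1$ is nilpotent. The inverse of $f_i$ is a finite geometric series, so its coefficients lie in $\mathbb F_2[c]$.

Each $g_i$ has zero constant term. Thus $\delta\mapsto\sum_i g_i$ is a linear map from $\Delta'$ to a space of dimension $d$. Suppose that $\dim\Delta'>d$. Then some nonzero $\delta\in\Delta'$ satisfies

$$\sum_i g_i=0.\tag{2}$$

Clearing denominators, we may take every $\delta_i(s)$ to be a polynomial. Let $D$ be the largest degree of these polynomials. It is attained at a bid in $E(T)$, so there are an agent $a$ and an allocation $x^*\in T$ with $\deg\delta_a(x^*_a)=D$. Let $\lambda$ be the common value of $\delta(x)$ on $T$.

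*The first identity.* Multiply (2) by $F$. Since $Fg_i=h_i\prod_{j\ne i}f_j$, the coefficient of $t^b$ gives $\sum_{x\in K}c^x\delta(x)=0$. In characteristic two this reads

$$\lambda\sum_{x\in T}c^x=\sum_{x\in K\setminus T}c^x\delta(x).$$

The sum on the left has degree $w$, and the right side has degree less than $w+D$. Hence

$$\deg\lambda<D.\tag{3}$$

*The second identity.* Now multiply (2) by $Fg_a$ to obtain

$$Fg_a^2=\sum_{j\ne a}h_ah_j\prod_{i\ne a,j}f_i.$$

Write $g_a=\sum_{r\ne0}\gamma_rt^r$, where the $\gamma_r$ are polynomials. In characteristic two, $g_a^2=\sum_{r\neq 0}\gamma_r^2t^{2r}$. The coefficient of $t^b$ therefore gives

$$\sum_{r\ne0}\gamma_r^2\sum_{y:\ \sum_iy_i=b-2r}c^y\;=\;\sum_{x\in K}c^x\,\delta_a(x_a)\sum_{j\ne a}\delta_j(x_j).\tag{4}$$

For $x\in T$, the last sum equals $\delta_a(x_a)+\lambda$. For $x\notin T$, we have $\deg c^x<w$. By (3), the right side of (4) is thus

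$$\sum_{x\in T}c^x\,\delta_a(x_a)^2+\rho,\qquad\text{where }\deg\rho<w+2D.\tag{5}$$

*Parity.* Define the *odd part* of a monomial as the product of the indeterminates that have odd exponents in it. All exponents in the square of a polynomial over $\mathbb F_2$ are even. Hence every monomial of $c^x\delta_a(x_a)^2$ has odd part $c^x$, and different terms of the sum in (5) cannot cancel each other. The term for $x^*$ contains a monomial of degree $w+2D$, which $\rho$ cannot cancel either. So the right side of (4) contains a monomial with odd part $c^{x^*}$.

Every monomial on the left side of (4) has odd part $c^y$ for a tuple $y$ whose bundles sum to $b-2r\neq b$. No such $y$ equals $x^*$, which is a contradiction. ■

### 4.2 From Ties to Prices

Fix an allocation $x^*$. An *alternative* is a pair $(i,s)$ with $s\ne x_i^*$. There are $n=Nd$ alternatives, and we identify $\mathbb R^n$ with the arrays that satisfy $p_i(x_i^*)=0$ for all $i$. We interpret $p_i(s)$ as the price that agent $i$ must pay to exchange $x_i^*$ for $s$. His gain from that exchange is

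$$q_i(s)=v_i(s)-v_i(x_i^*).$$

Let $a_x\in\{0,1\}^n$ indicate the alternatives $(i,x_i)$ that occur in $x$, so that $p(x)=a_x\cdot p$ and $a_{x^*}=0$. Put

$$C=\{p\in\mathbb R^n:\ a_x\cdot p\le0\ \text{ for all }x\in K\}.$$

Prices $p$ *support* $x^*$ if $q\le p$ and $p\in C$. This means that no agent wants to exchange his bundle, and no reallocation raises the seller's revenue. A supported allocation is efficient, since $v(x)-v(x^*)=q(x)\le p(x)\le0$.

We now describe a rule that computes all prices from a few gains. Fix a positive vector $\omega\in\mathbb R^n$ whose coordinates are linearly independent over the rationals. Given a set $P$ of alternatives and numbers $q_P=(q_e)_{e\in P}$, consider the program

$$\text{maximize }\ \omega\cdot p\quad\text{subject to}\quad p\in C,\qquad p_e\ge q_e\ \text{ for all }e\in P.\tag{6}$$

It has at most one solution. Otherwise, since the constraint matrix is integral, the optimal face would contain a segment with a rational direction, and this direction would be orthogonal to $\omega$.

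The messages of our protocol are the triples $(x^*,P,q_P)$ with $|P|\le d$ for which (6) has a solution $p$. The label is $(x^*,P)$, and the allocation is $x^*$. Agent $i$ computes $p$ and accepts if $v_i(s)-v_i(x_i^*)\le p_i(s)$ for every $s$. Describing an optimum by a few binding constraints is a familiar device (see Clarkson (1995)). Ordinarily it takes as many constraints as there are variables, which here is $Nd$. Lemma 2 reduces the number of privately known constraints to $d$.

**Proposition 1** *For any real valuations, monotone or not, and any efficient allocation $x^*$, there is a set $P$ of at most $d$ alternatives for which (6) has a solution that supports $x^*$. The resulting protocol is efficient, has finitely many labels, and has dimensionality at most $d$.*

**Proof.** First maximize $\omega\cdot p$ subject to $p\in C$ and all the constraints $p\ge q$. The point $q$ is feasible because $x^*$ is efficient. Since $N\ge2$, every alternative occurs in some allocation, so the feasible set is bounded. Let $\bar p$ be optimal, and let $\Phi_0$ be the cone generated by the vectors $a_x$ with $a_x\cdot\bar p=0$. By linear programming duality, the polyhedron

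$$Z=\{z\ge0:\ \omega+z\in\Phi_0,\ \text{ and }z_e=0\text{ whenever }\bar p_e>q_e\}$$

is nonempty. It lies in the nonnegative orthant, so it has an extreme point $z$. Let $P$ be the support of $z$.

We claim that $|P|\le d$. Let $\Phi$ be the face of $\Phi_0$ that has $\omega+z$ in its relative interior. Then $\Phi$ is also a face of the cone generated by all the $a_x$. Hence there is $p'\in C$ such that $\Phi$ is generated by the $a_x$ with $x$ in

$$T=\{x\in K:a_x\cdot p'=0\}.$$

This set contains $x^*$ and is a tie set. Since $\omega+z$ is strictly positive, every alternative occurs in $T$, and so $T$ uses every bid.

If $\delta\in\mathbb R^n$ is orthogonal to $\Phi$, then the array $(\delta_i(s)-\delta_i(0))$ belongs to $\Delta(T)$. This array determines $\delta$, because $\delta_i(x_i^*)=0$. By Lemma 2, the span of $\Phi$ therefore has codimension at most $d$. If $|P|>d$, the span contains a nonzero vector $\zeta$ supported on $P$. Then $z\pm\varepsilon\zeta\in Z$ for small $\varepsilon>0$, contrary to the choice of $z$. This proves the claim.

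Any $p$ that is feasible in (6) satisfies

$$\omega\cdot p=(\omega+z)\cdot p-z\cdot p\ \le\ -z\cdot q,\tag{7}$$

and equality holds for $\bar p$. Thus $\bar p$ solves (6), and it supports $x^*$.

It remains to check continuity. Only finitely many triples $(x^*,P,\Phi)$ arise in this construction. For each of them, fix one corresponding $z$. Consider the states for which some $p\in C$ is orthogonal to $\Phi$ and satisfies $p\ge q$ and $p_P=q_P$. They form a closed set, being the projection of a polyhedron, and these sets cover the state space. In each such state, (7) shows that this $p$ solves (6), so the message $(x^*,P,q_P)$ is accepted. Its real part is linear in the state. ■

Together with Lemma 1, this gives our main result.

**Proposition 2** *For every supply vector and every $N\ge2$, the minimum dimensionality of an efficient protocol is exactly $d$. In the discrete case with $R\ge L$, the minimum number of bits in an efficient nondeterministic protocol lies between $d\log\lfloor R/L\rfloor$ and $d\log(9N^2R)$.*

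**Proof.** Only the upper bound on bits remains to be shown. There are at most $N^L\le N^d$ allocations. There are at most $\sum_{k\le d}\binom{Nd}{k}\le(eN)^d$ sets $P$, and for each of them at most $(2R+1)^d$ vectors $q_P$. The product is at most $(9N^2R)^d$. ■

## 5 Application to Auctions

### 5.1 Unrestricted and Homogeneous Valuations

The unrestricted valuations of Nisan and Segal correspond to $L$ goods in unit supply. Their homogeneous valuations correspond to one good in supply $L$. Proposition 2 therefore answers both of their questions.

**Corollary 1** *For every $N\ge2$, the minimum dimensionality of an efficient protocol is $2^L-1$ with unrestricted valuations, and $L$ with homogeneous valuations.*

This is consistent with Bikhchandani and Ostroy (2002), because the prices computed by (6) may differ across agents. But within each label, the whole system of personalized prices has no more free parameters than a single anonymous list of bundle prices.

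### 5.2 Submodular Valuations

Now let the items be heterogeneous, write bundles as subsets of $L$, and require the valuations to be submodular. This means that the *second differences*

$$v_i(S\cup\{a,a'\})-v_i(S\cup\{a\})-v_i(S\cup\{a'\})+v_i(S)$$

are nonpositive for all distinct $a,a'\notin S$. For even $L$, Nisan and Segal (2002, Corollary 2) give a fooling set that is a cube of dimension $\binom L{L/2}-1$.

**Proposition 3** *With submodular valuations, the minimum dimensionality of an efficient protocol is $\Theta(2^L/\sqrt L)$ for $N=2$, and $\Theta(2^L)$ for every $N\ge3$. The implied constants do not depend on $N$ or $L$.*

**Proof.** For lower bounds we may assume that $L$ is even, by making one item worthless. The fooling set just cited gives the lower bound for $N=2$, and Proposition 1 gives the upper bound for $N\ge3$. We prove the other two bounds.

*The upper bound for two agents.* Let it be efficient to give $S^*$ to agent 1. Put

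$$f(S)=v_1(S)-v_1(S^*),\qquad g(S)=v_2(L\setminus S^*)-v_2(L\setminus S).$$

Then $f$ is submodular, $g$ is supermodular, and $f\le g$. Let $\mathcal M$ be the family of sets on which $f=g$.

Suppose that $S\subset S'$ both belong to $\mathcal M$. For $S\subset U\subset S'$, put $U'=S\cup(S'\setminus U)$. Submodularity of $f-g$ gives $(f-g)(U)+(f-g)(U')\ge0$, so $U\in\mathcal M$. Thus $f=g$ on the whole interval between $S$ and $S'$, and the second differences of $f$ vanish there.

Let $P$ consist of those $S'\in\mathcal M$ that contain no $S\in\mathcal M$ with $|S'\setminus S|\ge2$. For every other $S'\in\mathcal M$ there are two items $a,a'$, determined by $\mathcal M$ and $S'$, such that

$$f(S')=f(S'\setminus\{a\})+f(S'\setminus\{a'\})-f(S'\setminus\{a,a'\}),$$

with all three sets on the right in $\mathcal M$. Hence the values of $f$ on $P$ determine its values on $\mathcal M$ linearly. The family $P$ contains no chain of three sets, so it is a union of two antichains. By Sperner's theorem, $|P|\le2\binom L{\lfloor L/2\rfloor}$.

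The oracle announces the values of $f$ on $P$. Its label consists of $S^*$, $\mathcal M$, and a rational number between $f(S)$ and $g(S)$ for each $S\notin\mathcal M$. The message thus defines a function $p$ on all sets. Agent 1 checks that $f\le p$, and agent 2 checks that $p\le g$. Together these inequalities verify efficiency. For each label, the real part is linear in the state, and the message is accepted on a closed set of states.

*The lower bound for three agents.* Let $L=2\ell$ be large, and put $m=\lfloor\sqrt\ell\rfloor$. Call $\ell$ of the items *light* and give them weight 1. Call the others *heavy* and give them weight 2. Writing $\mathrm{wt}(S)$ for total weight, define

$$\varphi_1(S)=\varphi_2(S)=-|S|^2,\qquad \varphi_3(S)=\tfrac12(L-|S|)^2-(\mathrm{wt}(S)-4m)^2.$$

All second differences of these functions are at most $-1$. For a partition $(S_1,S_2,S_3)$ of the items,

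$$\sum_i\varphi_i(S_i)=-\tfrac12(|S_1|-|S_2|)^2-(\mathrm{wt}(S_3)-4m)^2.$$

Call the partition *balanced* if this total is zero. For other partitions it is at most $-1/2$.

Let $\mathcal U$ be a family of sets of weight $4m$. Call a balanced partition *active* if $S_3\in\mathcal U$. Call an active partition *isolated* if no other active partition has the same $S_1$ or the same $S_2$. We show that $k\geq 1$ isolated partitions give a fooling set of dimension $k-1$.

Lower $\varphi_3$ by $1/8$ on the sets of weight $4m$ outside $\mathcal U$. For each isolated partition $e=(S_1,S_2,S_3)$ except one, choose $\tau_e\in(0,1/8)$, raise $\varphi_1(S_1)$ by $\tau_e$, and lower $\varphi_2(S_2)$ by $\tau_e$. The functions remain submodular, and the maximum total remains zero. If agent 1 uses $\tau$ while agent 2 uses $\tau'$, the maximum total is at least

$$\max\{0,\ \max_e(\tau_e-\tau'_e)\}.$$

For $\tau\ne\tau'$, the two crossed maxima therefore have a positive sum.

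To obtain valuations, take $v_i(S)=\alpha[\varphi_i(S)-\varphi_i(\emptyset)+\beta|S|]$ for $i\le3$, with $\beta$ large and $\alpha>0$ small. Give any further agents zero valuations. In all these states, crossed or not, $W$ is the same increasing affine function of the maximum total. So (1) fails whenever $\tau\ne\tau'$, as required.

It remains to find $\mathcal U$ with $\Omega(2^L)$ isolated partitions. For $0\le j\le m$, let $\mathcal U_j$ consist of the sets with $4m-4j$ light items and $2j$ heavy items. For $0\le r\le m$, say that a balanced partition has *type* $(j,r)$ if $S_3\in\mathcal U_j$ and $S_1$ has $\lfloor\ell/2\rfloor-r$ light items. The type fixes the numbers of light and heavy items in $S_1$ and $S_2$, and all four numbers are $\ell/2+O(\sqrt\ell)$. Conversely, either $S_1$ or $S_2$ alone determines the type.

We use the estimate $\binom{a}{a/2+O(\sqrt a)}=\Theta(2^a/\sqrt a)$. Uniformly over types, there are $\Theta(2^L/\ell)$ sets with the composition prescribed for $S_1$, and likewise for $S_2$. Put $\mu_j=|\mathcal U_j|\,2^{-(4m-2j)}$. Choosing $S_3$ first and then dividing the remaining light and heavy items, we find $\Theta(\mu_j2^L/\ell)$ partitions of type $(j,r)$. By symmetry, each possible $S_1$ and each possible $S_2$ occurs in at least one and at most $c\mu_j$ of them, for an absolute constant $c$.

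Put each member of $\mathcal U_j$ in $\mathcal U$ independently with probability $\pi_j=1/(4c\mu_j)\le1/4$. A partition of type $(j,r)$ shares its first or second set with at most $2c\mu_j$ other balanced partitions. Their third sets lie in $\mathcal U_j$ and differ from its own. It is therefore isolated with probability at least

$$\pi_j(1-2c\mu_j\pi_j)=\pi_j/2.$$

Each type thus contributes $\Omega(2^L/\ell)$ isolated partitions in expectation. There are $(m+1)^2\ge\ell$ types, so a suitable $\mathcal U$ exists. ■

Thus submodularity saves a factor of order $\sqrt L$ for two agents, and only a constant factor once a third agent is present.

### 5.3 Vickrey-Clarke-Groves Payments

Return to the valuations of Section 2. Let $W_{-j}$ be the maximum surplus when agent $j$ receives nothing. His Vickrey-Clarke-Groves payment at an efficient allocation $x^*$ is

$$W_{-j}-\sum_{i\ne j}v_i(x_i^*).$$

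Verifying these payments involves $N+1$ economies, the original one and those that omit one agent (see Lahaie and Parkes (2008)). All of them can be handled by adding a single item.

**Corollary 2** *For every $N\ge2$, an efficient allocation and all the Vickrey-Clarke-Groves payments can be verified with dimensionality at most $2d+1$.*

**Proof.** Add an agent 0 and one unit of a new good, called the ticket. There are now $2d+1$ nonempty bundles. Agent $j\ge1$ values bundles without the ticket as before, and values the ticket alone at $W-W_{-j}$. Agent 0 values the empty bundle and the ticket alone at zero. All remaining values equal a sufficiently negative constant.

Let $y^j$ attain $W_{-j}$ with $y^j_j=0$. In the enlarged economy, $x^*$ is efficient when the ticket goes to agent 0, and $y^j$ is efficient when it goes to agent $j$. Call these allocations $\hat x$ and $\hat y^j$. Apply Proposition 1 at $\hat x$ to obtain prices $p$. Since $q\le p$ and $p(\hat y^j)\le0=q(\hat y^j)$, we have $p(\hat y^j)=0$, and $p=q$ on the bundles assigned by $\hat y^j$.

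The oracle sends the message of Proposition 1 and adds $y^1,\dots,y^N$ to its label. Only messages with $p(\hat y^j)=0$ for all $j$ are allowed. Each original agent $i$ checks that $v_i(s)-v_i(x_i^*)\le p_i(s)$ for all bundles without the ticket, with equality at $s=y^j_i$ for all $j\ne i$.

If all agents accept, then $x^*$ is efficient. Moreover, any allocation $y$ with $y_j=0$ satisfies

$$\sum_{i\ne j}\left[v_i(y_i)-v_i(x_i^*)\right]\ \le\ \sum_{i\ne j}p_i(y_i)\ \le\ \sum_{i\ne j}p_i(y^j_i).$$

The second inequality follows by giving the ticket to $j$ and using $p\in C$. Both inequalities are equalities at $y=y^j$, so the last sum is agent $j$'s payment.

Finally, the enlarged state is continuous in $v$, and each $y^j$ is optimal on a closed set of states. The continuity condition is therefore inherited from Proposition 1. ■

## 6 Deterministic Protocols

The oracle of Proposition 1 knows which $d$ values to announce. Without an oracle, the agents must find out which values matter. Our protocol has them reveal successive digits of at most $d$ values and predict the other relevant values from the ties that still appear to hold. When a prediction fails, a tie has been broken, and this can happen at most $Nd$ times.

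The combination of scaling with a proximity bound follows Tardos (1986). We use the following form of that bound. All norms in this section are maximum norms.

**Theorem 1** (Cook, Gerards, Schrijver, and Tardos (1986)) *Let $M$ be an integer matrix with at most $n$ columns, whose square submatrices have determinants at most $\Lambda$ in absolute value. If $Mz\le\beta$ and the system $Mz'\le\beta'$ is solvable, then it has a solution with $\|z-z'\|\le n\Lambda\|\beta-\beta'\|$.*

**Proposition 4** *In the discrete case, with $n=Nd$, a deterministic protocol finds an efficient allocation using at most*

$$d\log R+O\!\left(n^2\sqrt{\log R}+n^3\log n\right)$$

*bits.*

**Proof.** The protocol maintains a public tie set $T$ that contains all efficient allocations. It also maintains public estimates, accurate to within $\eta$, of the values of the bids in $E(T)$. We write $v$ for the vector of these values. Initially $T=K$, every estimate is $1/2$, and $\eta=1/2$. The protocol stops when $\eta<1/(2R)$. The values are then known exactly, and it selects the best allocation in $T$.

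Put $\kappa=1+\lceil\sqrt{\log R}\,\rceil$, $k=\kappa+\lceil\log(d+1)\rceil$, and $\Gamma=n\cdot n!$.

*A stage.* Write a basis of $\Delta(T)$ as the columns of a matrix. Choose a set $P$ of $\dim\Delta(T)$ rows whose determinant is largest in absolute value. By Lemma 2, $|P|\le d$. Every vector in $\mathbb R^P$ has a unique extension to $\Delta(T)$. By Cramer's rule, the coefficients of the extension map are at most 1 in absolute value, so the map has norm at most $d$.

Let $\theta=2^{-k}\eta$. The owners of the bids in $P$ announce their values to within $\theta$, using $k$ bits per bid. Let $\tilde v\in\Delta(T)$ be the extension of these announcements. Each agent then sends one bit, saying whether all his values in $E(T)$ are within $(d+1)\theta$ of $\tilde v$. If all agents say yes, the stage *succeeds*. The estimate becomes $\tilde v$, and $\eta$ becomes $(d+1)\theta$.

The stage must succeed if $v$ is within $\rho=\theta/(d+1)$ of $\Delta(T)$, because then

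$$\|\tilde v-v\|\le d(\theta+\rho)+\rho=(d+1)\theta.\tag{8}$$

*A failure.* If some agent says no, all the values in $E(T)$ are announced to within $\theta'=\rho/(2N\Gamma+1)$. Call the new estimate $\hat v$, and let

$$Q=\{x\in T:\ \hat v(y)-\hat v(x)\le2N\theta'\ \text{ for all }y\in T\}.$$

Every efficient allocation belongs to $Q$.

Consider the inequalities $p(y)-p(x)\le0$, for $x\in Q$ and $y\in T$, in the unknown $p\in\mathbb R^{E(T)}$. Their coefficients are $0$ and $\pm1$. They are satisfied by $p=0$, and $\hat v$ violates each by at most $2N\theta'$. By Theorem 1, they have a solution $p$ with $\|p-\hat v\|\le2N\Gamma\theta'$. All agents compute the same such $p$.

Replace $T$ by the set $T'$ of maximizers of $p$ over $T$. The estimate becomes $\hat v$, and $\eta$ becomes $\theta'$. The set $T'$ contains $Q$. It is a tie set, because if $T$ is the set of maximizers of $p^0$, then $T'$ is the set of maximizers of $p^0+\varepsilon p$ for small $\varepsilon>0$.

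If $T'$ were equal to $T$, then $p$ would belong to $\Delta(T)$. Since $\|p-v\|\le(2N\Gamma+1)\theta'=\rho$, the stage would have succeeded by (8). So $p$ is not constant on $T$, and the affine hull of the bid-incidence vectors of the allocations in $T$ loses a dimension when $T$ is replaced by $T'$. Hence there are at most $n$ failures.

*The cost.* Every stage divides $\eta$ by at least $2^\kappa$, so there are at most $1+(\log R)/\kappa$ stages. Apart from failures, each costs at most $dk+N$ bits. This amounts to at most

$$d\log R+d\kappa+\left(1+\sqrt{\log R}\right)\left(d\lceil\log(d+1)\rceil+N\right).$$

In a failure, at most $n$ values are refined from accuracy $\eta$ to accuracy $\theta'$. Each takes $\lceil\log(\eta/\theta')\rceil=O(\kappa+n\log n)$ bits. Adding the cost of at most $n$ failures gives the bound. ■

The protocol also applies to continuous valuations when a loss of $\varepsilon$ in surplus is allowed. It suffices to round values down to multiples of $1/R$ with $R=\lceil N/\varepsilon\rceil$. Conversely, a protocol that loses at most $\varepsilon$ is exactly efficient in the discrete case whenever $R<1/\varepsilon$. Combining these observations with Lemma 1 gives

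**Corollary 3** *Fix the supply vector and $N\ge2$. As $R\to\infty$, the deterministic and nondeterministic communication complexities of efficiency in the discrete case are both $(d+o(1))\log R$. As $\varepsilon\to0$, both complexities of attaining the maximum surplus within an additive $\varepsilon$ in the continuous case are $(d+o(1))\log(1/\varepsilon)$.*

## 7 Conclusion

With indivisible private goods, efficiency may require a price for every bundle and a different price list for every agent. The first requirement is costly, as Nisan and Segal showed. The second adds nothing to the dimensionality of the message space. The absence of externalities is essential here. When agents have arbitrary values for $k$ public outcomes, the fooling set of Nisan and Segal has dimension $(N-1)(k-1)$, which does grow with $N$.

Two questions remain open. The error term in Proposition 4 is polynomial in $Nd$, so our deterministic bound is sharp only at high precision. We do not know whether a deterministic protocol can approach the bound of Proposition 2 at low precision. We also do not know where between $d$ and $2d+1$ the dimensionality of verifying the Vickrey-Clarke-Groves outcome lies.

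[^1]: Nisan and Segal (2002) ask for a continuous selection near every state. Because the chosen allocation must jump at some states, we ask for continuity on closed pieces instead. Under this convention, naming the winner of a single item and one price has dimensionality one, in agreement with their count.
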